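# Five-copy shadow estimation of stabilizer fidelities without gates between sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Global shadow estimation usually entangles the qubits of a register before measuring them. Shallow phase shadows do this in constant depth for stabilizer-state fidelities, using all-to-all connectivity and $O(n\log n)$ auxiliary qubits. We show that no gate or communication between the $n$ sites is needed if each round uses five copies of the state. Every site measures its five qubits in one fixed basis, built from Bell difference sampling. For any mixed input and any stabilizer target revealed afterwards, $\widetilde O(\epsilon^{-12})$ rounds give the fidelity to accuracy $\epsilon$, independently of $n$ and with efficient post-processing. If the fidelity is promised to be at least $2/3$, then $O(\epsilon^{-2})$ rounds suffice. We also prove two lower bounds for arbitrary target-independent, on-site measurements that are nonadaptive between rounds. With at most three copies per round, stabilizer targets require $e^{\Omega(n)}$ rounds. With at most $n^{1/6}/3$ copies per round, general pure targets require $e^{\Omega(n^{1/6})}$ rounds. In this model, stabilizer fidelities are therefore provably easier to read out than general fidelities.

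## I. Introduction

The fidelity with a stabilizer state is a basic figure of merit in error correction, measurement-based computation and quantum networks. If the target is known in advance, single-qubit measurements of random stabilizers estimate or verify it at a cost independent of the number $n$ of qubits [1, 2]. Classical shadows [3] allow the target to be named after the measurement. They do so by applying a random circuit across the whole register.

Much effort has gone into simplifying this circuit. Gluing small designs gives depth $O(\log\log n)$ on all-to-all architectures [4], and this depth is now attainable without auxiliary qubits [5]. Two layers of small Clifford blocks reproduce the variance scaling of global Clifford shadows [6]. Zhang, You, Qin, Li, Eisert and Zhou [7] reached constant depth for stabilizer targets with *shallow phase shadows* (SPS); see also Ref. [8]. SPS uses $O(n\log n)$ long-range gates, as many auxiliary qubits, and feedforward. Its proven variance bound is subexponential in $n$.

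Reference [7] suggests that a measurement adapted to stabilizer targets can be much simpler than a generic one, and asks how large this gap is. Its evidence is that its ensemble is not a relative-error design. That does not exclude equally simple measurements that handle every target. All of the shadow protocols above also entangle different sites. This leads to the question: *how much connectivity does shadow estimation of stabilizer fidelities require, and do general fidelities provably require more?*

We show that stabilizer fidelities require no connectivity once five copies are available in each round. Three copies do not suffice, and for general targets no constant number does.

The measurement itself is not new. It is the six-copy stabilizer test of Gross, Nezami and Walter [9], which builds on Bell sampling [10], with the last copy omitted. Their test decides whether a state is *some* stabilizer state. We prove that the five-copy record determines the fidelity with *each* stabilizer state.

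Several other works are close. Agnostic learning algorithms use Bell difference sampling to propose candidates, whose fidelities are then estimated by further entangling measurements [11, 12]. Bell samples give fidelities under assumptions on the noise [13]. Two-copy shadow tomography of all Pauli operators [14] uses a number of copies that grows with $n$, and a second stage that depends on the global data. In odd prime local dimension, collective local measurements on constantly many copies discriminate the states of a stabilizer basis [15]. Our contributions are a fidelity decoder for arbitrary inputs and lower bounds against all on-site measurements.

## II. Overview of main results

A *$k$-copy on-site protocol* runs in rounds, each consuming $k$ independent copies of an $n$-qubit state $\rho$. Site $i$ holds the $i$-th qubit of every copy and applies a finite-outcome POVM to these $k$ qubits. The POVM may depend on the site, the round and shared randomness. It may not depend on the target, or on outcomes at other sites or in other rounds. Auxiliary qubits and feedforward within one site and one round are thus allowed. A classical decoder later receives the outcomes, the randomness and the target.

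**Theorem 1 (Five copies suffice).** *There is a fixed orthonormal basis of five qubits with the following property. Measure it at every site in each round. Let $\rho$ be any $n$-qubit state, $\psi$ any stabilizer state, $F=\langle\psi|\rho|\psi\rangle$, and $\epsilon,\delta\in(0,1/2]$.*

1. *Verification. Each round can be decoded into a test with*
$$F^5\le \Pr[\mathrm{pass}]\le \frac{1+F}{2}.$$
2. *Estimation. $O(\epsilon^{-12}\log(1/\epsilon)\log(1/\delta))$ rounds give $F$ to within $\epsilon$, with probability at least $1-\delta$.*
3. *High fidelity. Under the promise $F\ge 2/3$, $O(\epsilon^{-2}\log(1/\delta))$ rounds suffice.*

*Given generators of $\psi$, decoding takes time polynomial in $n$ and the number of rounds.*

Replacing $\delta$ by $\delta/L$, one data set serves any $L$ targets chosen independently of it. The rejection probability in part 1 is at least that of measuring a uniformly random stabilizer of a *known* target. Part 1 can also certify the promise in part 3, since a pass probability of $5/6$ implies $F\ge2/3$.

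The table compares resources at fixed accuracy.

| Protocol | Targets | Gates between sites | Depth | Auxiliary qubits | Copies per round |
|---|---|---|---|---|---|
| Gluing [4] | all pure states | all-to-all | $O(\log\log n)$ | $O(n\log n)$ | 1 |
| Ref. [5] | all pure states | all-to-all | $O(\log\log n)$ | 0 | 1 |
| SPS [7] | stabilizer states | all-to-all | $O(1)$ | $O(n\log n)$ | 1 |
| This work | stabilizer states | none | $O(1)$ | 0 | 5 |

The next theorem shows that several copies are necessary. It also shows that, at constant $k$ and large $n$, the rate $\epsilon^{-2}$ cannot extend to all fidelities.

**Theorem 2 (Three copies do not suffice).** *There is $c>0$ such that the following holds for all large $n$. For every on-site protocol with $k\le3$ and $T$ rounds, there are orthogonal stabilizer states whose records are within total variation distance $Te^{-cn}$.*

*For any $k$ and $\epsilon\le1/3$, a $k$-copy on-site protocol that estimates each stabilizer fidelity of every input to within $\epsilon$, with probability $2/3$, needs $T=\Omega(\min\{(k\epsilon)^{-4},e^{cn}\})$ rounds.*

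The restriction on the targets is also necessary.

**Theorem 3 (Separation from general targets).** *For every $k$-copy on-site protocol with $T$ rounds, there are two orthogonal states, each a superposition of two product states, whose records are within total variation distance*
$$T\,2^k\exp\!\Big[-\frac{n-1}{128(k+1)^5}\Big].$$
*In particular, if $k\le n^{1/6}/3$, estimating general pure-state fidelities to within $1/3$ with probability $2/3$ needs $e^{\Omega(n^{1/6})}$ rounds.*

Section III describes the measurement, Sec. IV the decoder and Sec. V the lower-bound method. The remaining proofs are in the appendices.

## III. Measurement and implementation

### A. The five-copy measurement

Label Hermitian Pauli operators as $P_b\propto X^uZ^v$, with $b=(u,v)$. Let $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$, and label the Bell states as $(P_b\otimes I)|\Phi\rangle$. Site $i$ proceeds in three steps.

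1. Measure copies 1 and 2 in the Bell basis, with outcome $b_i\in\mathbb F_2^2$.
2. Measure copies 3 and 4 in the Bell basis, with outcome $b_i'$.
3. Measure $P_{b_i+b_i'}$ on copy 5. If this operator is the identity, measure $Z$ and ignore the result.

These steps amount to a measurement in a fixed five-qubit basis. One fixed unitary per site therefore implements them in constant depth, without randomness or feedforward. Alternatively, a site can store two qubits at a time, use two $CZ$ gates per round, and choose the last basis from its own outcomes.

The product of the retained outcomes in step 3 is a measurement of the $n$-qubit operator $P_{b+b'}$ on the fifth copy.

### B. Statistics relative to a target

Let $g_1,\dots,g_n$ be signed generators of $\psi$, and write $g^a=\prod_i g_i^{a_i}$ for $a\in\mathbb F_2^n$. Let $|s\rangle$ be the joint eigenvector with eigenvalues $(-1)^{s_i}$, and put $p(s)=\langle s|\rho|s\rangle$. We use the conventions
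$$\hat f(a)=\sum_s(-1)^{a\cdot s}f(s),\qquad (h\star h')(a)=\mathbb E_{a'}\,h(a')h'(a+a'),$$
where averages over $a$ and $a'$ are uniform. Then
$$\hat p(a)=\operatorname{tr}(\rho g^a),\qquad F=p(0)=\mathbb E_a\,\hat p(a).$$

The decoder extracts two kinds of data from a round.

*Syndrome sums.* The outcome $b$ determines the eigenvalue $(-1)^{t_i}$ of each $g_i\otimes g_i$ on the first two copies. The string $t$ is distributed as the sum of two independent samples from $p$. Hence
$$\Pr[t=s]\ge F\,p(s),\qquad \mathbb E\,(-1)^{a\cdot t}=\hat p(a)^2. \tag{1}$$

*Hits.* The round is a *hit at $a$* if $P_{b+b'}=\pm g^a$. The fifth copy then gives a measured value $y=\pm1$ of $g^a$, with conditional mean $\hat p(a)$. The round *passes* if it is a hit and $y=1$. Define the hit density
$$w(a)=2^n\Pr[\text{hit at }a].$$

**Lemma 1 (Pointwise bounds on the hit density).** *For every state $\rho$ and every $a$,*
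$$(\hat p^{\,2}\star\hat p^{\,2})(a)\le w(a)\le1 .$$

For pure states this follows from the convolution formula of Ref. [9]. The total hit probability was bounded in Refs. [11, 12]. Appendix A proves the pointwise statement for mixed states.

## IV. The on-site shadow protocol

### A. From sampled stabilizers to the fidelity

Averaging $y$ over hits does not estimate $F$. For example, take $\psi=|0\rangle^{\otimes n}$ and the input $|+\rangle|0\rangle^{\otimes(n-1)}$. Every hit gives $y=1$, although $F=1/2$. Reweighting by $1/w$ is not available either, because $w$ is unknown and can vanish.

We instead fit a nonnegative function $f$ to $p$. The hits test $\hat f$ where $w$ is large. The syndrome sums test whether $|\hat f|$ exceeds $|\hat p|$ elsewhere. The corresponding errors are
$$d(f)^2=\mathbb E_a\,w(a)\big(\hat f(a)-\hat p(a)\big)^2,\qquad e(f)=\mathbb E_a\big(|\hat f(a)|-|\hat p(a)|\big)_+ ,$$
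where $x_+=\max\{x,0\}$. Positivity makes these two tests sufficient.

**Lemma 2 (Stability).** *If $f\ge0$ and $\sum_sf(s)\le1$, then*
$$|f(0)-F|^3\le2d(f)+4e(f).$$

The proof is in Appendix B. The fit need not range over all $2^n$ syndromes. By Eq. (1), if $F\ge\epsilon$, every syndrome of appreciable weight is likely to appear among the observed strings $t$.

### B. The decoder

**Algorithm 1 (On-site estimation of a stabilizer fidelity).** The input is $2N$ rounds of data, generators of $\psi$, and $\epsilon$. Set $\theta=\epsilon^3/16$.

1. From the first $N$ rounds, compute the syndrome sums $t^{(1)},\dots,t^{(N)}$. Define
$$m(a)=\Big(\frac1N\sum_j(-1)^{a\cdot t^{(j)}}\Big)_+ .$$
Let $\mathcal K$ be the set of $f\ge0$ supported on these strings with $\sum_sf(s)\le1$.
2. From the other $N$ rounds, collect the hits $(a_j,y_j)$. Draw independent uniform strings $a_1',\dots,a_N'$. Define
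$$G_1(f)=\frac1N\sum_{\text{hits }j}\big[\hat f(a_j)^2-2y_j\hat f(a_j)+m(a_j)\big],$$
$$G_2(f)=\frac1N\sum_{j=1}^N\Big(|\hat f(a_j')|-\sqrt{m(a_j')}\Big)_+ .$$
3. Find $f\in\mathcal K$ that minimizes the convex function $G=\max\{G_1/\theta^2,G_2/\theta\}$ up to additive error 1.
4. If $G(f)\le2$, output $f(0)$. Otherwise output $0$.

Under the promise $F\ge2/3$, no fit is needed and the decoder outputs $N^{-1}\sum_j\sqrt{m(a_j')}$. Appendix B analyzes both decoders.

### C. Observables with bounded magic

Reference [7] also asks for guarantees in terms of the robustness of magic [16]. For the present protocol these follow by sampling.

**Corollary 1 (Bounded robustness).** *Suppose a decomposition $O=\sum_jc_j|\psi_j\rangle\langle\psi_j|$ into stabilizer states is given, with real coefficients and $R=\sum_j|c_j|\ge1$. Then $\widetilde O((R/\epsilon)^{12})$ rounds give $\operatorname{tr}(O\rho)$ to within $\epsilon\le1/2$, with probability $2/3$.*

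*Proof.* Draw $L=O(R^2/\epsilon^2)$ indices with probabilities $|c_j|/R$. By Hoeffding's inequality, the sample mean of $R\operatorname{sgn}(c_j)\langle\psi_j|\rho|\psi_j\rangle$ is within $\epsilon/2$ of $\operatorname{tr}(O\rho)$ with probability $5/6$. Estimate the sampled fidelities to within $\epsilon/(2R)$ by Theorem 1, with $\delta=1/(6L)$. ∎

## V. Limitations of on-site measurements

Both lower bounds hide a relative sign between the branches of a superposition. If many sites each reveal a little about the branch, the sign becomes invisible.

Refining a POVM only helps the decoder, so we take all elements to have rank one. For such a POVM $\{|\phi\rangle\langle\phi|\}$ and unit vectors $v,v'$, define the Bhattacharyya overlap
$$B(v,v')=\sum_\phi|\langle\phi|v\rangle|\,|\langle\phi|v'\rangle|\le1 .$$
It is multiplicative when the POVM and both vectors are tensor products. Suppose $\Psi_\pm=\sum_x\alpha_x(\pm1)^{\sigma(x)}v_x$, with $\sigma(x)\in\{0,1\}$. Expanding the squares gives
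$$\frac12\sum_\phi\Big||\langle\phi|\Psi_+\rangle|^2-|\langle\phi|\Psi_-\rangle|^2\Big|\le\sum_{x,x':\,\sigma(x)\ne\sigma(x')}|\alpha_x\alpha_{x'}|\,B(v_x,v_{x'}). \tag{2}$$

We choose the hard pair at random and bound the expected one-round distance for every fixed on-site POVM. Given the shared randomness, the rounds are independent. The expected distance of the full record is then at most $T$ times this bound, and some fixed pair attains it.

### A. Stabilizer targets

Consider a block of five sites in the stabilizer state
$$|\chi\rangle=|\Phi\rangle\,|+\rangle\,|{+i}\rangle\,|0\rangle .$$
Let $\xi,\eta:\mathbb F_2^r\to\mathbb F_2^5$ be independent, uniformly random affine maps, and put $E(x)=X^{\xi(x)}Z^{\eta(x)}$. For a triple $\mathbf x=(x_1,x_2,x_3)$, define the three-copy state $\chi_{\mathbf x}=\bigotimes_{j=1}^3E(x_j)|\chi\rangle$. Call the triple *generic* if its entries are distinct.

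**Lemma 3 (Three copies reveal the branch).** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $\mathbf x,\mathbf x'$ be generic with $x_1+x_2+x_3\ne x_1'+x_2'+x_3'$. If all five sites use the same rank-one three-qubit POVM, then*
$$\mathbb E_{\xi,\eta}\,B(\chi_{\mathbf x},\chi_{\mathbf x'})\le1-\gamma .$$

Appendix C proves the lemma. It then handles unequal POVMs by placing the blocks at random.

### B. General targets

For product states with Haar-random factors, the measurement amplitudes at a site are polynomials in the local state. Terms of opposite sign give polynomials of different degrees, and such polynomials cannot have nearly equal moduli.

**Lemma 4 (Different degrees have different moduli).** *Let $f,g$ be homogeneous polynomials on $\mathbb C^2$ of different degrees, both at most $k$. Either may be zero. For a Haar-random unit vector,*
$$\mathbb E\,|f||g|\le(1-\kappa)\,\frac{\mathbb E|f|^2+\mathbb E|g|^2}{2},\qquad \kappa=\frac1{128(k+1)^5}.$$

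Appendix D proves this and deduces Theorem 3.

## VI. Discussion

With five copies per round, stabilizer fidelities can be read out before the target is known, with no gates between sites and with a sample count independent of $n$. General targets require $\Omega(n^{1/6})$ copies in the same model. This gives a measurement-independent form of the advantage of task-adapted readout proposed in Ref. [7].

The protocol uses several identically prepared copies in each round, whereas SPS uses one, and the analysis assumes ideal measurements. Two quantitative questions remain open. First, the least number of copies per round that permits $n$-independent cost is four or five, and we have not determined which. Second, at constant $k\ge5$ the optimal exponent of $1/\epsilon$ lies between 4 and 12.

## Appendix A: Proof of Lemma 1

Write $[b,c]$ for the symplectic product. On the Bell state labeled $b$, the operator $P_c\otimes P_c$ has eigenvalue $\pm(-1)^{[b,c]}$, with a sign depending only on $c$. Therefore
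$$\mathbb E\,(-1)^{[b+b',c]}=\operatorname{tr}(\rho P_c)^4 .$$

For a Pauli operator $Q$ with any phase, define
$$\nu(Q)=2^{-n}\operatorname{tr}(\rho Q\rho Q^\dagger)=2^{-n}\|\sqrt\rho\,Q\sqrt\rho\|_2^2 .$$
This quantity also appears in Ref. [17]. Expanding $\rho$ in the Pauli basis gives
$$\sum_b(-1)^{[b,c]}\nu(P_b)=\operatorname{tr}(\rho P_c)^2 .$$
Thus $\nu$ is a probability distribution, and its convolution square is the law of $b+b'$. In particular,
$$w(a)=2^n\sum_Q\nu(Q)\,\nu(g^aQ),$$
where the sum is over Pauli operators modulo phases. Since $\nu\le2^{-n}$, we get $w\le1$.

For each $t$, choose a Pauli operator $E_t$ with $E_t|s\rangle\propto|s+t\rangle$. Modulo phases, every $Q$ is uniquely of the form $E_tg^{a'}$. Cauchy–Schwarz for the Hilbert–Schmidt product, followed by Jensen's inequality, gives
$$w(a)=\sum_t\mathbb E_{a'}\|\sqrt\rho\,Q\sqrt\rho\|_2^2\,\|\sqrt\rho\,g^aQ\sqrt\rho\|_2^2\ge\sum_t\big|\mathbb E_{a'}\operatorname{tr}(g^a\rho\,Q\rho Q^\dagger)\big|^2 .$$
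Averaging over $a'$ dephases $\rho$, so $\mathbb E_{a'}Q\rho Q^\dagger=\sum_sp(s+t)|s\rangle\langle s|$. Hence
$$w(a)\ge\sum_t\Big(\sum_s(-1)^{a\cdot s}p(s)p(s+t)\Big)^2=\mathbb E_{a'}\,\hat p(a')^2\,\hat p(a+a')^2,$$
where the last step is Parseval's identity in $t$. ∎

## Appendix B: Proof of Theorem 1

### 1. Proof of Lemma 2

Since $f,p\ge0$, we have $|f-p|\le f+p$. By Parseval's identity,
$$|f(0)-F|^3\le\sum_s(f^2-p^2)(s)\,(f-p)(s)=\mathbb E_a\big[(\hat f\star\hat f-\hat p\star\hat p)(\hat f-\hat p)\big].$$
Jensen's inequality and Lemma 1 give $|\hat p|\star|\hat p|\le\sqrt w$. Both $|\hat f|$ and $|\hat p|$ are at most 1. Replacing one factor at a time therefore gives
$$|\hat f|\star|\hat f|\le|\hat p|\star|\hat p|+2e(f).$$
It follows that
$$|f(0)-F|^3\le\mathbb E_a\big[(2\sqrt w+2e(f))\,|\hat f-\hat p|\big]\le2d(f)+4e(f).\qquad∎$$

### 2. Verification

By Lemma 1,
$$\Pr[\mathrm{pass}]=\mathbb E_a\,w(a)\frac{1+\hat p(a)}2\le\frac{1+F}2 .$$
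If $\rho=|\psi\rangle\langle\psi|$, then $\hat p=w=1$ and every round passes. The projector onto passing outcomes thus fixes $|\psi\rangle^{\otimes5}$ and dominates $|\psi\rangle\langle\psi|^{\otimes5}$. Hence $\Pr[\mathrm{pass}]\ge F^5$ for every $\rho$.

### 3. Estimation

We use a standard consequence of symmetrization, the contraction principle and the maximal inequality for Rademacher sums [18].

**Fact (Uniform convergence).** *Let $Z_1,\dots,Z_N$ be i.i.d., and let $\mathcal H$ be the convex hull of $M$ functions with values in $[-1,1]$. Suppose that $|\varphi|\le4$ and that $\varphi(z,\cdot)$ is 4-Lipschitz on $[-1,1]$. Then, for an absolute constant $C$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_j\varphi(Z_j,h(Z_j))-\mathbb E\,\varphi(Z_1,h(Z_1))\Big|\le C\sqrt{\frac{\ln(2M)}N}.$$

*First batch.* Equation (1) gives, for every $a$,
$$\mathbb E\big(m(a)-\hat p(a)^2\big)^2\le1/N. \tag{B1}$$
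Thus $\zeta=\mathbb E_a|m(a)-\hat p(a)^2|$ has expectation at most $N^{-1/2}$.

Let $p'\in\mathcal K$ be the restriction of $p$ to the observed syndrome sums, and put $\tau=\sum_s(p-p')(s)^2$. If $F\ge\epsilon$, Eq. (1) gives
$$\mathbb E\,\tau\le\sum_sp(s)^2e^{-N\epsilon p(s)}\le\frac1{N\epsilon}.$$
Parseval's identity and $w\le1$ imply $d(p')^2\le\tau$ and $e(p')\le\sqrt\tau$.

*Second batch.* Condition on the first batch. The mean of $G_1(f)$ is
$$\mathbb E_a\,w\,(\hat f^2-2\hat p\hat f+m),$$
which is within $\zeta$ of $d(f)^2$. The mean of $G_2(f)$ is within $\sqrt\zeta$ of $e(f)$, because $\big|\sqrt m-|\hat p|\big|^2\le|m-\hat p^2|$.

For $f\in\mathcal K$, the function $\hat f$ lies in the convex hull of zero and at most $N$ characters. The Fact therefore applies to $G_1$ and $G_2$ with $M=N+1$. Rounds that are not hits contribute $\varphi=0$ to $G_1$.

Take $N=\lceil C'\theta^{-4}\ln(1/\theta)\rceil$ with $C'$ a large constant. By Markov's inequality, the following hold together with probability at least $0.9$:
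$$\sup_{\mathcal K}|G_1-d^2|\le\frac{\theta^2}2,\qquad\sup_{\mathcal K}|G_2-e|\le\frac\theta2,\qquad \tau\le\frac{\theta^2}4\ \text{ if }F\ge\epsilon .$$

*Correctness.* Assume these bounds. If the algorithm finds $G(f)\le2$, then $d(f)^2\le\frac52\theta^2$ and $e(f)\le\frac52\theta$. Lemma 2 gives $|f(0)-F|^3\le16\theta=\epsilon^3$.

If $F\ge\epsilon$, then $G(p')\le1$, so the algorithm does find $G(f)\le2$. The default output $0$ is therefore used only when $F<\epsilon$. In both cases the error is at most $\epsilon$. The median of $O(\log(1/\delta))$ independent runs has the stated confidence.

Syndrome sums, hits and signs are computed by binary linear algebra and Pauli multiplication. Step 3 is a convex program in at most $N$ variables, with polynomially bounded coefficients. Decoding therefore takes polynomial time.

### 4. High fidelity

If $F\ge2/3$, then $\hat p(a)\ge2F-1\ge1/3$ for all $a$. Hence $|\sqrt m-\hat p|\le3|m-\hat p^2|$. By Eq. (B1), the estimator $N^{-1}\sum_j\sqrt{m(a_j')}$ is within $3/\sqrt N$ of $N^{-1}\sum_j\hat p(a_j')$ in root mean square. The latter is within $1/\sqrt N$ of $F$ in root mean square. Chebyshev's inequality and a median complete the proof. ∎

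## Appendix C: Proof of Theorem 2

### 1. Proof of Lemma 3

In this appendix $\phi$ denotes a normalized rank-one projector on three qubits. Let $\mathcal P$ be the set of Borel probability measures $\mu$ on such projectors with $\int\phi\,d\mu=I/8$. This set is convex and weakly compact. Every rank-one POVM defines a member of $\mathcal P$, and a state $\omega$ has outcome density $8\operatorname{tr}(\phi\omega)$ with respect to it. We prove the lemma for all $\mu\in\mathcal P$.

**Reduction to a second moment.** The overlap $B$ is a product of four factors, one for the Bell pair and one for each single site. Each factor has the form $\int\sqrt{hh'}$, where $h,h'\le64$ are the outcome densities for $\mathbf x,\mathbf x'$. Thus
$$\int\sqrt{hh'}=1-\frac12\int(\sqrt h-\sqrt{h'})^2\le1-\frac{\|h-h'\|_2^2}{512}.$$
Let $V(\mu)$ be the sum of the four values of $\mathbb E_{\xi,\eta}\|h-h'\|_2^2$. A product of numbers in $[0,1]$ is at most their mean, so $\mathbb E B\le1-V(\mu)/2048$.

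**Computing the second moment.** For $u,v\in\mathbb F_2^3$, put $c_{u,v}(\phi)=\operatorname{tr}(\phi P_{(u,v)})$. For a single-qubit Pauli operator $P$, put $c^P_u(\phi)=\operatorname{tr}(\phi\,P^{u_1}\otimes P^{u_2}\otimes P^{u_3})$.

The single site prepared in an eigenstate of $P\in\{X,Y,Z\}$ has density
$$h=\sum_u(-1)^{\sum_ju_j\ell(x_j)}\,c^P_u .$$
Since $|\Phi\rangle\langle\Phi|=(II+XX-YY+ZZ)/4$, the Bell pair has density
$$h=\sum_{u,v}(-1)^{\sum_j[u_j\ell(x_j)+v_j\ell'(x_j)]}\,C_{u,v},\qquad C_{u,v}=(-1)^{u\cdot v}\,c_{u,v}\otimes c_{u,v}.$$
In each formula, $\ell$ and $\ell'$ denote independent uniform affine functions $\mathbb F_2^r\to\mathbb F_2$.

The random sign attached to $u$ is a character of $\ell$, indexed by
$$J_{\mathbf x}(u)=\Big(\sum_ju_j,\ \sum_ju_jx_j\Big).$$
Distinct indices give orthogonal signs. The map $J_{\mathbf x}$ is injective because $\mathbf x$ is generic, and likewise for $\mathbf x'$.

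The equation $J_{\mathbf x}(u)=J_{\mathbf x'}(Au)$ therefore defines a linear bijection $A:U\to U'$. Here $U,U'\subseteq\mathbb F_2^3$ are the preimages of the intersection of the two images. The map $A$ preserves the parity of the Hamming weight. It does not send $\mathbf 1=(1,1,1)$ to itself, because the triples have different sums.

By orthogonality, the Bell pair contributes
$$\sum_{(u,v)\notin U\times U}\|C_{u,v}\|_2^2+\sum_{(u,v)\notin U'\times U'}\|C_{u,v}\|_2^2+\sum_{u,v\in U}\|C_{u,v}-C_{Au,Av}\|_2^2$$
to $V(\mu)$. The single site of type $P$ contributes
$$\sum_{u\notin U}\|c_u^P\|_2^2+\sum_{u\notin U'}\|c_u^P\|_2^2+\sum_{u\in U}\|c^P_u-c^P_{Au}\|_2^2 .$$

These expressions are continuous in $\mu$. They depend on $r,\mathbf x,\mathbf x'$ only through $A$, for which there are finitely many possibilities. By compactness, it suffices to show that $V(\mu)$ never vanishes.

**The second moment does not vanish.** Suppose $V(\mu)=0$. For real functions, $c\otimes c=-c'\otimes c'$ forces $c=c'=0$. Hence $\mu$-almost every $\phi$ has these two properties:

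- (a) If $c_{u,v}(\phi)\ne0$, then $u,v\in U\cap U'$ and $u\cdot v=Au\cdot Av$.
- (b) $c^P_u(\phi)=c^P_{Au}(\phi)$ for all $u\in U$ and $P\in\{X,Y,Z\}$.

We derive a contradiction in four steps.

*Step 1: $\mathbf 1\in U\cap U'$.* Let $z\in U^\perp$. By (a), both $X^z$ and $Z^z$ commute with $\phi$. They thus share an eigenvector and must commute with each other. This gives $z\cdot\mathbf 1=z\cdot z=0$, so $\mathbf 1\in U$. The same argument applies to $U'$.

Now $A^{-1}\mathbf 1$ has odd weight and differs from $\mathbf 1$, so it is a unit vector. After relabeling the copies, $Ae_1=\mathbf 1$.

*Step 2: a commutation rule.* We claim that, for $u,v\in U$,
$$u\cdot v+Au\cdot Av=u_1(v_2+v_3)+v_1(u_2+u_3). \tag{C1}$$
Both sides are alternating bilinear forms, since $A$ preserves parity. They agree for $u=e_1$, since $\mathbf 1\cdot Av=\mathbf 1\cdot v$. This proves the claim if $\dim U=2$.

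If $\dim U=3$, only the pair $(e_2,e_3)$ remains. The vectors $Ae_2,Ae_3$ are distinct, of odd weight, and different from $\mathbf 1$. They are therefore distinct unit vectors, and both sides vanish.

By (a) and Eq. (C1), every Pauli string $P\otimes P'\otimes P''$ occurring in $\phi$ has $P$ commuting with $P'P''$. Consequently
$$M_P=\operatorname{tr}_1[(P\otimes I\otimes I)\phi]$$
commutes with $P\otimes P$, for each $P\in\{X,Y,Z\}$.

*Step 3: $\phi=\phi_1\otimes\phi_{23}$.* Otherwise its state vector is $\sum_{j=0}^1|j\rangle\otimes W|j\rangle$ with $W:\mathbb C^2\to\mathbb C^4$ injective. Then $M_P=WP^{\mathsf T}W^\dagger$ has range $\operatorname{im}W$ for each $P$. By Step 2, this plane is invariant under $XX$, $YY$ and $ZZ$. It is thus spanned by two Bell states.

Two distinct Bell states have opposite eigenvalues for two of these operators, say $P\otimes P$ and $Q\otimes Q$. So $M_P$ and $M_Q$ are diagonal in the Bell basis, and $M_P+iM_Q$ is normal.

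On the other hand, $P^{\mathsf T}+iQ^{\mathsf T}$ is a nonzero nilpotent matrix, proportional to $|z\rangle\langle z^\perp|$ for some orthonormal pair. The rank-one operator $W|z\rangle\langle z^\perp|W^\dagger$ is normal only if $Wz$ and $Wz^\perp$ are parallel. This contradicts injectivity.

*Step 4: the singlet is missed.* Choose $P\in\{X,Y,Z\}$ with $\operatorname{tr}(\phi_1P)\ne0$. Property (b) with $u=e_1$ reads
$$\operatorname{tr}(\phi_1P)=\operatorname{tr}(\phi_1P)\operatorname{tr}(\phi_{23}\,P\otimes P).$$
So $\phi_{23}$ is a $+1$ eigenstate of $P\otimes P$ and is orthogonal to the singlet. This holds for almost every $\phi$. But $\int\phi\,d\mu=I/8$ gives the singlet weight $1/4$, a contradiction. ∎

### 2. The hard pair

Let $M=\lfloor n/20\rfloor$ and $r=\lfloor\gamma M/10\rfloor$. Choose $r$ label sites and $M$ ordered blocks of five sites, uniformly without replacement. Give block $l$ an independent copy $E_l$ of the random map $E$. Define
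$$|\psi_\pm\rangle=2^{-r/2}\sum_{x\in\mathbb F_2^r}(\pm1)^{x^{(1)}}|x\rangle\otimes\bigotimes_{l=1}^ME_l(x)|\chi\rangle,$$
where $x^{(1)}$ is the first bit of $x$ and unused sites are in $|0\rangle$. These states arise from orthogonal stabilizer states under the same circuit of Pauli, $CZ$ and CNOT gates. They are therefore orthogonal stabilizer states.

Fix a rank-one on-site POVM on three copies. Measurements on fewer copies are a special case. We have
$$|\psi_\pm\rangle^{\otimes3}=2^{-3r/2}\sum_{\mathbf x}(\pm1)^{\sigma(\mathbf x)}v_{\mathbf x},$$
where the $v_{\mathbf x}$ are orthonormal and $\sigma(\mathbf x)$ is the first bit of $x_1+x_2+x_3$. Nongeneric triples carry squared norm at most $3\cdot2^{-r}$. Removing them changes the left side of Eq. (2) by at most $2\sqrt{3\cdot2^{-r}}$.

Fix generic $\mathbf x,\mathbf x'$ with $\sigma(\mathbf x)\ne\sigma(\mathbf x')$, and reveal the blocks one at a time. At least $n/2$ sites remain at every stage. Drawing five of them without replacement is within total variation distance $20/n$ of drawing them independently.

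A block's overlap lies in $[0,1]$ and is affine in each site's measure. Under independent draws, its mean is therefore the overlap for the average measure of the remaining sites. Lemma 3 applies to that measure. For large $n$, each block thus has conditional expected overlap at most $1-\gamma+20/n\le1-\gamma/2$.

The other sites contribute factors at most 1, so $\mathbb E B(v_{\mathbf x},v_{\mathbf x'})\le e^{-\gamma M/2}$. By Eq. (2), the expected one-round distance is at most
$$2\sqrt{3\cdot2^{-r}}+2^{3r}e^{-\gamma M/2}\le e^{-cn} \tag{C2}$$
for some $c>0$ and all large $n$. Summing over rounds proves the first claim.

### 3. Dependence on the accuracy

Let $\rho_\pm=3\epsilon|\psi_\pm\rangle\langle\psi_\pm|+(1-3\epsilon)I/2^n$. Their fidelities with $\psi_+$ differ by $3\epsilon$. A successful estimator therefore needs records at distance at least $1/3$.

Regard each copy as $\psi_\pm$ with probability $3\epsilon$, and as maximally mixed otherwise. A round contains four or more copies of $\psi_\pm$ with probability at most $\binom k4(3\epsilon)^4$. In every other case, the maximally mixed qubits can be absorbed into the site POVMs, and Eq. (C2) applies. Hence
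$$T\Big[\binom k4(3\epsilon)^4+e^{-cn}\Big]\ge\frac13 .\qquad∎$$

## Appendix D: Proof of Theorem 3

### 1. Proof of Lemma 4

Let the degrees be $r\ne r'$. View $Q=|f|^2$ and $Q'=|g|^2$ as functions of the Bloch vector $z$. They are polynomials of degree at most $k$. Norms and inner products below refer to the uniform probability measure on the sphere, and $\Delta$ is the spherical Laplacian.

Since $f$ factors into linear forms, $Q$ is a constant times $\prod_{j=1}^r(1+z_j\cdot z)$ for unit vectors $z_j$. Away from $-z_j$, we have $\Delta\ln(1+z_j\cdot z)=-1$. Thus
$$Q\,\Delta Q-|\nabla Q|^2=-rQ^2,$$
first away from the zeros and then everywhere by continuity. Integration by parts gives
$$\langle Q,-\Delta Q\rangle=\frac r2\|Q\|_2^2 .$$
This is a case of the gradient identity of Carlen and Bodmann [19]. It also holds for $f=0$.

Put $D=-\Delta-(r+r')/4$. This operator is symmetric and has norm at most $(k+1)^2$ on polynomials of degree at most $k$. Applying the identity to $Q$ and $Q'$ gives
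$$\big|\langle Q-Q',D(Q+Q')\rangle\big|=\frac{|r-r'|}4\big(\|Q\|_2^2+\|Q'\|_2^2\big)\ge\frac18\|Q+Q'\|_2^2 .$$
With $\lambda=\mathbb EQ+\mathbb EQ'$, it follows that
$$\|Q-Q'\|_2\ge\frac{\lambda}{8(k+1)^2}.$$

Write $f(a)=\langle\omega|a^{\otimes r}\rangle$ with $\omega$ in the symmetric subspace. Then $\max Q\le\|\omega\|^2=(r+1)\mathbb EQ$, and similarly for $Q'$. Hence $(|f|+|g|)^2\le2(k+1)\lambda$, which yields
$$\|Q-Q'\|_2^2\le2(k+1)\lambda\;\mathbb E(|f|-|g|)^2 .$$
The last two displays give $\mathbb E(|f|-|g|)^2\ge\kappa\lambda$. This is equivalent to the lemma. ∎

### 2. The hard pair

Take $a_1=|0\rangle$ and $b_1=|1\rangle$. For $i\ge2$, let $a_i,b_i$ be independent Haar-random unit vectors in $\mathbb C^2$. The states
$$|\psi_\pm\rangle=\frac{\bigotimes_ia_i\pm\bigotimes_ib_i}{\sqrt2}$$
are orthonormal. For $x\in\{0,1\}^k$, let $v_{x,i}$ be the $k$-qubit product with $a_i$ where $x_j=0$ and $b_i$ where $x_j=1$. Then
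$$|\psi_\pm\rangle^{\otimes k}=2^{-k/2}\sum_x(\pm1)^{|x|}\bigotimes_iv_{x,i}.$$

Suppose $|x|$ and $|x'|$ have different parities. Fix a site $i\ge2$, its vector $b_i$, and a POVM vector $\phi$ at that site. As functions of $a_i$, the amplitudes $\langle\phi|v_{x,i}\rangle$ and $\langle\phi|v_{x',i}\rangle$ are homogeneous polynomials of different degrees.

Apply Lemma 4 and sum over $\phi$. Completeness of the POVM gives $\mathbb E B(v_{x,i},v_{x',i})\le1-\kappa$. The sites are independent, so Eq. (2) bounds the expected one-round distance by $2^ke^{-\kappa(n-1)}$. Summing over rounds proves the stated bound.

Finally, let $K=((n-1)/128)^{1/6}$. If $k\le n^{1/6}/3$ and $n$ is large, then $k+1\le K$ and $\kappa(n-1)\ge K$. The distance is then at most $Te^{-(1-\ln2)K}$. Estimating the fidelity with $\psi_+$ to within $1/3$ with probability $2/3$ requires distance at least $1/3$. Therefore $T=e^{\Omega(n^{1/6})}$. ∎
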